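# ON POINT RELAXATION WITH A NEARLY LINEAR NUMBER OF STEPS FOR H-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the point SOR method for $Ax=b$ when the unknown to be relaxed and the real relaxation factor may be chosen freely at each step. Let $A$ be any real H-matrix of order $n$, and let $\rho<1$ be the spectral radius of the absolute value of its Jacobi matrix. We prove that some cycle of at most $n\log^{O(1)}(8n/(1-\rho))$ point relaxations, depending only on $A$, halves every error in a weighted maximum norm. With factors in the classical interval, order $n/(1-\rho)$ relaxations can be necessary. The result is an existence theorem in exact arithmetic, and its factors may be negative or very large.

*AMS Mathematics Subject Classification (2020):* 65F10

*Key Words:* point relaxation, SOR method, H-matrix, variable relaxation factors, linear system.

## 1. Introduction

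We are concerned with the iterative solution of

$$Ax=b, \tag{1.1}$$

where $A\in R^{n,n}$ is an H-matrix. Write $D=\operatorname{diag}(A)$, $J=I-D^{-1}A$ and $\rho=\rho(|J|)<1$.

In [1] and [2] it was shown that relaxation converges for these matrices in an essentially arbitrary order, for factors

$$0<\omega<\frac{2}{1+\rho}. \tag{1.2}$$

In [3] the same interval was obtained for relaxed versions of the multisplitting method of [4]. In [5], Martins and Trigo allowed each unknown its own factor in each of two sweeps, and again arrived at (1.2). These results guarantee that the error is halved after order $1/(1-\rho)$ sweeps. The Jacobi method already achieves this, so they leave open how much can be gained from the many parameters.

Acceleration is known under further hypotheses. In [6], Young reduced the number of sweeps to order $(1-\rho)^{-1/2}$ for consistently ordered Stieltjes matrices, and Kahan removed the condition on the ordering (see [7]). Square-root gains for positive definite matrices are also given by Chebyshev iteration [7] and by accelerated coordinate descent [8]. In [9], schedules of scalar factors were designed for certain nonsymmetric problems.

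Solvers of nearly linear cost were found by other means: in [10] and [11] for symmetric diagonally dominant matrices, and in [12], [13] and [14] for nonsymmetric ones and for M-matrices. They work with auxiliary matrices and vectors. In [15] and [16] fast solvers take the form of relaxation methods, but on an enlarged system or in a different basis.

In this paper we show that relaxation of the given equations, one unknown at a time, is enough. For every real H-matrix there is a cycle of

$$n\log^{O(1)}\frac{8n}{1-\rho}$$

point relaxations with real factors which halves the error (Theorem 1). No symmetry, sign pattern, sparsity or grid structure is assumed. Each unknown must be relaxed at least once, so the bound is optimal up to the logarithmic factor. No bound of this kind holds for factors in (1.2), or even in $[0,2]$ (Theorem 2).

The proof has two parts. We first construct an approximate triangular factorization of $A$ whose entries can be joined, in the graph of $A$, by paths of nearly linear total length. This part builds on elimination of dominant blocks [11], [13], on the use of the energies of all Schur complements [12], on random terminals that keep walks short [17], and on importance sampling [18]. We then show that point relaxations can apply such a factorization, by using some of the unknowns as temporary storage. Computing with products of elementary matrices is an idea familiar from [19]. The additional difficulty here is that changing one unknown disturbs the residuals of all its neighbours.

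## 2. Relaxation algorithms

A *point relaxation* of the unknown $i$ with factor $\omega\in R$ is the step

$$x_i\leftarrow x_i+\frac{\omega}{a_{ii}}(b-Ax)_i. \tag{2.1}$$

It multiplies the error $x-A^{-1}b$ by $T_i(\omega)=I-\omega e_ie_i^TD^{-1}A$. A *cycle* of length $N$ is a list $(i_1,\omega_1),\dots,(i_N,\omega_N)$. Its repetition is a stationary method with iteration matrix

$$\mathcal T=T_{i_N}(\omega_N)\cdots T_{i_1}(\omega_1). \tag{2.2}$$

The table gives the number of relaxations for halving the error.

| Order | Factors | Method | Number of relaxations |
|---|---|---|---|
| cyclic | $1$ | Gauss-Seidel | $O(n/(1-\rho))$ for every H-matrix |
| any | in $[0,2/(1+\rho)]$ | classical free steering | at least $n\rho/(4(1-\rho))$ for some H-matrices |
| any | in $[0,2]$ | variable overrelaxation | at least $n/(6\sqrt{1-\rho})$ for some H-matrices |
| chosen from $A$ | real | cycle of Theorem 1 | $n\log^{O(1)}(8n/(1-\rho))$ for every H-matrix |

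**Remarks**

(I) Take in the method of [5] the single standard splitting and $R_j=\Omega_j$, $j=1,2$. One step is then the cycle with order $1,\dots,n,n,\dots,1$, whose factors are the diagonal entries of $\Omega_1$ and $\Omega_2$. In (2.2) we keep these individual factors and free the order and the length.

(II) The cycle of Theorem 1 may relax some unknowns much more often than others, so it need not split into few complete sweeps. Its arithmetic cost is $O(Nz)$ if the rows of $A$ have at most $z$ nonzero entries.

(III) The exponent given by our proof is large. We make no claim about numerical stability or about the cost of finding the cycle, and we do not improve the running times of [10]–[14].

## 3. Notation and auxiliary results

Inequalities and absolute values of vectors and matrices are entrywise, and $x^2$ is the entrywise square of $x$. We write $\mathbf 1$ for the vector of ones and $\langle A\rangle$ for the comparison matrix. The Euclidean and spectral norms are denoted by $\|\cdot\|$. Recall that $|X|\le Y$ implies $\|X\|\le\|Y\|$.

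Let $V=\{1,\dots,n\}$. For $F,C\subset V$, the matrix $E_F$ has columns $e_i$, $i\in F$, and $X_{FC}=E_F^TXE_C$. By $X_{FF}^{-1}$ we mean $(X_{FF})^{-1}$. Vectors and matrices indexed by subsets are extended by zeros when necessary. Constants in $O(\cdot)$ are absolute, and a matrix is $O(\zeta)$ if its norm is.

**Definition 1.** *[7] A matrix $A$ with nonzero diagonal entries is an H-matrix if $\rho(|J|)<1$ or, equivalently, if*

$$|J|u\le\nu u\quad\text{for some }u>0\text{ and }0\le\nu<1. \tag{3.1}$$

Such a matrix satisfies $|A^{-1}|\le\langle A\rangle^{-1}$. We fix $u$ and $\nu$ and put

$$\|x\|_u=\max_i\frac{|x_i|}{u_i},\qquad \Lambda=\Big\lceil\log_2\frac{4n}{1-\nu}\Big\rceil\ge2,\qquad \mu=2^\Lambda .$$

**Definition 2.** *The graph of $A$ has an edge $i\to j$ if $a_{ij}\ne0$, and $d(i,j)$ is the directed distance in this graph. The length of a matrix $K$ is*

$$\ell(K)=\sum_{k_{ij}\neq0}\max\{1,d(i,j)\}.$$

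**Definition 3.** *A matrix $S$ of order at most $n$ is dominant if its diagonal $D_S$ has entries in $(0,2\mu]$, and all row and column sums of $\langle S\rangle$ are at least $1/\mu$. We then write*

$$\bar S=D_S^{-1/2}SD_S^{-1/2}=I-J_S .$$

*A set $F$ is loose for $S$ if $\|\,|J_S|_{FF}+|J_S|_{FF}^T\|\le1$.*

Subsets of loose sets are loose. By the Schur test with the vector $D_S^{1/2}\mathbf 1$, the set $F$ is loose if

$$\sum_{j\in F\setminus\{i\}}(|s_{ij}|+|s_{ji}|)\le s_{ii},\qquad i\in F. \tag{3.2}$$

We now make a scaling of the kind used in [12] and [14]. Row scaling of $A$ does not change (2.2), and column scaling changes it by a similarity. So we may first take $D=I$ and $u=\mathbf 1$. The vector $\pi^T=\mathbf 1^T(I-|J|)^{-1}$ then has entries in $[1,\mu]$. With $D_0=\operatorname{diag}(\pi)$, the matrix $S_0=D_0A$ is dominant. We finally replace $A$ by the similar matrix $\bar S_0$. Thus, until the end of the proof of Theorem 1,

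$$A=I-J=D_0^{-1/2}S_0D_0^{-1/2}. \tag{3.3}$$

The entries of $(I-|J|)^{-1}$ are at most $\mu^2$. The original norm $\|\mathcal T\|_u$ is at most $\mu^{O(1)}$ times the new norm $\|\mathcal T\|$.

All Schur complements of $S_0$ are dominant, with $i$-th diagonal entry at most $2\pi_i$. Indeed, elimination of an index $c$ removes the entry $s_{ic}$ from row $i$, and changes the other entries of that row by at most $|s_{ic}|$ in total. The same holds for columns. Hence the margins of dominance do not decrease and the absolute row sums do not increase.

**Lemma 1.** *[20] Let $X\ge0$ be symmetric with zero diagonal. For every integer $s\ge1$, the indices can be partitioned into $s$ sets $F$ with $\|X_{FF}\|\le\|X\|/s$.*

*Proof.* Take $v>0$ with $Xv\le\|X\|v$. Choose a partition minimizing the sum of $v_ix_{ij}v_j$ over pairs in the same set. No move of a single index lowers this sum, so $X_{FF}v_F\le(Xv)_F/s$. □

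We shall use the matrix Bernstein inequality [21, Theorem 1.6]. Let $Z_a$ be independent random $n_1\times n_2$ matrices with mean zero and $\|Z_a\|\le r$. If $\sum \mathbb EZ_aZ_a^T$ and $\sum \mathbb EZ_a^TZ_a$ have norms at most $v$, then

$$\Pr\Big(\big\|\sum Z_a\big\|\ge\eta\Big)\le(n_1+n_2)\exp\Big(-\frac{\eta^2/2}{v+r\eta/3}\Big). \tag{3.4}$$

**Lemma 2.** *Let finitely many $w_{ij}>0$ and $\xi_{ij}\in R^{2n}$ be given, with $i\in V$. Assume that $\sum_jw_{ij}\le g$ for every $i$, and that $\|\sum w_{ij}\xi_{ij}\xi_{ij}^T\|\le g$, where $g\ge1$. For $0<\eta<1$ put*

$$s=8g\Lambda/\eta^2,\qquad p_{ij}=\min\{1,\ sw_{ij}(1+\|\xi_{ij}\|^2)\}.$$

*Independently, let $\tilde w_{ij}$ be $w_{ij}/p_{ij}$ with probability $p_{ij}$, and zero otherwise. Then, with probability at least $3/4$,*

$$\Big\|\sum(\tilde w_{ij}-w_{ij})e_i\xi_{ij}^T\Big\|\le\eta .$$

*Proof.* Terms with $p_{ij}=1$ vanish. For the others, $|\tilde w_{ij}-w_{ij}|\le w_{ij}/p_{ij}$ and the variance of $\tilde w_{ij}$ is at most $w_{ij}^2/p_{ij}$. So (3.4) applies with $r=1/s$ and $v=g/s$. Its right side is at most $3ne^{-3\Lambda}<1/4$. □

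**Lemma 3.** *Let $S$ be dominant and $F$ loose for $S$. Put $B=S_{FF}$, $\Delta=\operatorname{diag}(B)$ and $\bar B=\bar S_{FF}$. Then*

*(i) $\|\,|J_S|\,\|\le1$, and both $\|\bar Sx\|^2$ and $\|\bar S^Tx\|^2$ are at most $2x^T\bar Sx$;*

*(ii) $x^T\bar Bx\ge\|x\|^2/2$, $\ x^T\bar B^{-1}x\ge\|x\|^2/2$ and $\|\,|\bar B^{-1}|\,\|\le2$;*

*(iii) the row sums of $\langle B\rangle^{-1}\Delta$ and the column sums of $\Delta\langle B\rangle^{-1}$ are $O(\Lambda)$;*

*(iv) $(\langle\bar B\rangle^{-1})_{ij}\le4(3/4)^{l/2}$ if the graph of $B$ has no path from $i$ to $j$ shorter than $l$.*

*Proof.* The Schur test gives the first bound in (i). The others follow by expanding $\|x-J_Sx\|^2$ and $\|x-J_S^Tx\|^2$.

By looseness, the quadratic forms of $\bar B$ and $\langle\bar B\rangle$ are at least $\|x\|^2/2$. Hence $\|\,|\bar B^{-1}|\,\|\le\|\langle\bar B\rangle^{-1}\|\le2$. The remaining claim in (ii) is (i) for the matrix $B$ and the vector $\bar B^{-1}x$.

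Put $X=(I+|J_S|_{FF})/2$. Then $\|X\|^2\le3/4$ and $\langle\bar B\rangle^{-1}=\frac12\sum_{k\ge0}X^k$, which gives (iv). Moreover,

$$\langle B\rangle^{-1}\Delta=\tfrac12\sum_{k\ge0}\Delta^{-1/2}X^k\Delta^{1/2}.$$

The row sums of the $k$-th term are at most $\min\{1,\mu^{O(1)}(3/4)^{k/2}\}$. Summing, and repeating the argument for $S^T$, we get (iii). □

For a partition $V=F_0\cup\dots\cup F_m$, with empty sets allowed, we put

$$C_k=F_k\cup\dots\cup F_m,\qquad Z_k=V\setminus C_{k+1}.$$

We denote by $S_k$ the Schur complement of $S_0$ on $C_k$.

**Lemma 4.** *Fix a constant $\gamma>0$ and let $m=8\Lambda^2$. There are a partition as above and numbers $d_0,\dots,d_m\geq1$ such that*

*(i) $C_1$ is loose for $S_0$, and each $F_k$ is loose for $S_k$;*

*(ii) $|(A_{Z_kZ_k}^{-1})_{ij}|\le\mu^{-\gamma}$ whenever $d(i,j)\ge d_k$;*

*(iii) $\sum_kd_k|C_k|=O(n\Lambda^4)$, with a constant depending only on $\gamma$.*

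*Proof.* Lemma 1, applied to $|J|+|J|^T$ with $s=2$, splits $V$ into loose sets $F_0$ and $C_1$.

Let $\theta=1/(2\Lambda)$. In each round $k=1,\dots,m$, mark every element of $C_1$ independently with probability $\theta$. Let $F_k$ consist of those marked $i\in C_k$ which satisfy the inequality in (3.2) for $S_k$, the sum being taken over all other marked elements of $C_k$. Put $C_{k+1}=C_k\setminus F_k$. Then (i) holds.

By Markov's inequality, a marked element is rejected with probability at most $2\theta$. Therefore

$$\mathbb E|C_{k+1}|\le n(1-\theta+2\theta^2)^k\le e^6n(1-\theta)^k,\qquad 0\le k\le m. \tag{3.5}$$

The first inequality also shows that $C_{m+1}$ is nonempty with probability at most $ne^{-m\theta/2}\le1/16$.

For a large integer constant $\beta$, put

$$t_k=\lceil\beta\Lambda(1-\theta)^{-k}\rceil,\qquad d_k=(\beta\Lambda+1)t_k .$$

By (3.5), the expectation of the sum in (iii) is $O(\beta^2n\Lambda^4)$.

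Give each walk the product of the entries of $|J|$ along it as its weight. The entry in (ii) is at most the total weight of the walks from $i$ to $j$ inside $Z_k$. Let $d(i,j)\ge d_k$. We distinguish two kinds of walks from $i$ to $j$.

A walk of the first kind contains a subwalk in $F_0$ whose ends are at distance at least $\beta\Lambda$. By Lemma 3 (iv), these walks have total weight at most $4n^2\mu^4(3/4)^{\beta\Lambda/2}$.

On any other walk, consecutive visits to $C_1$ are at distance at most $\beta\Lambda+1$. If it visits $t$ distinct elements of $C_1$, erasing loops gives $d(i,j)<(t+1)(\beta\Lambda+1)$. Hence $t\ge t_k$. The walk can lie in $Z_k$ only if each of these elements is marked in one of the first $k$ rounds. This has probability at most

$$\big(1-(1-\theta)^k\big)^{t_k}\le e^{-\beta\Lambda}.$$

So the expected weight of such walks inside $Z_k$ is at most $\mu^2e^{-\beta\Lambda}$.

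We sum these bounds over $i,j,k$ and take $\beta$ large in terms of $\gamma$. By Markov's inequality, each of (ii) and (iii) then fails with probability at most $1/4$. Hence some outcome has all the required properties. □

For this partition we write

$$Q=F_0,\qquad P=C_1,\qquad Y=A_{PP},\qquad \Pi=I-E_PY^{-1}E_P^TA. \tag{3.6}$$

The projection $\Pi$ describes the effect on the error of solving the equations in $P$ exactly. The next lemma is the factorization announced in the introduction.

**Lemma 5.** *Let $\gamma$ in Lemma 4 be a sufficiently large absolute constant. There is a factorization $A=\Psi\bar B\Phi$ with the following properties.*

*(i) $\|\bar B^{\pm1}\|\le2$, the norms of $\Phi^{\pm1}$ and $\Psi^{\pm1}$ are at most $\mu^{O(1)}$, and $\|\Phi\Pi\Phi^{-1}\|=O(\Lambda^2)$.*

*(ii) For every $0<\eta\le1/2$ there are a block upper triangular $\tilde\Phi$, a block lower triangular $\tilde\Psi$ and a block diagonal $G$ such that*

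$$\|\tilde\Phi\Phi^{-1}-I\|\le\eta,\qquad\|\Psi^{-1}\tilde\Psi-I\|\le\eta,\qquad\|G-\bar B^{-1}\|\le\eta,$$

$$\ell(\tilde\Phi)+\ell(\tilde\Psi)+\ell(G)\le n\Lambda^{O(1)}/\eta^2 .$$

*The diagonal blocks of $\tilde\Phi$ and $\tilde\Psi$ are diagonal matrices with entries in $[\mu^{-1},2]$, and $\tilde\Phi_{QQ}=\tilde\Psi_{QQ}=I$. Also $\|\,|G|\,\|\le3$ and $1/2\le g_{ii}\le2$.*

*Proof.* *The exact factorization.* Put

$$B_k=(S_k)_{F_kF_k},\qquad H_k=-B_k^{-1}(S_k)_{F_kC_{k+1}},\qquad \hat H_k=-(S_k)_{C_{k+1}F_k}B_k^{-1}.$$

Assemble these blocks into $n\times n$ matrices $B,H,\hat H$. Block elimination gives $S_0=(I-\hat H)B(I-H)$. With $\Delta=\operatorname{diag}(B)$, define

$$\bar B=\Delta^{-1/2}B\Delta^{-1/2},\qquad\Phi_0=\Delta^{1/2}(I-H),\qquad\Psi_0=(I-\hat H)\Delta^{1/2},$$

and let $\Phi=\Phi_0D_0^{-1/2}$ and $\Psi=D_0^{-1/2}\Psi_0$. Then $A=\Psi\bar B\Phi$, and Lemma 3 bounds $\bar B^{\pm1}$. Since

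$$|H_k|\le\langle B_k\rangle^{-1}|S_k|_{F_kC_{k+1}}, \tag{3.7}$$

the nilpotent matrix $|H|$ has row sums at most one. This bounds $\Phi^{\pm1}$, and transposition bounds $\Psi^{\pm1}$.

*Energies.* Let $\mathcal E_k(x)=x_{C_k}^TS_kx_{C_k}$ and $\mathcal E(x)=\max_k\mathcal E_k(x)$. We have

$$(\Phi_0x)_{F_k}=\Delta^{1/2}B_k^{-1}(S_kx_{C_k})_{F_k}.$$

By Lemma 3 (i) and (ii), its squared norm is at most $8\mathcal E_k(x)$. The same holds for $\Psi_0^Tx$, so

$$\|\Phi_0x\|^2,\ \|\Psi_0^Tx\|^2\le8(m+1)\mathcal E(x). \tag{3.8}$$

The trailing blocks of the factorization of $S_0$ factorize $S_k$. Hence $\mathcal E_k(x)\le2\|\Psi_0^Tx\|\,\|\Phi_0x\|$, and (3.8) gives

$$\mathcal E(x)\le32(m+1)\|\Phi_0x\|^2. \tag{3.9}$$

Let $y=E_P(S_0)_{PP}^{-1}(S_0x)_P$, so that $\Phi_0y=\Phi(I-\Pi)\Phi^{-1}\Phi_0x$. Lemma 3 and the bound on the diagonals of the $S_k$ give

$$\mathcal E(y)\le4\|D_0^{1/2}y\|^2\le32\,\mathcal E_0(x).$$

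By (3.8) and (3.9), $\|\Phi_0y\|=O(m)\|\Phi_0x\|$. This proves (i).

*A variance bound.* Fix $k<m$ and write $F=F_k$, $C=C_{k+1}$. Let $y$ equal $x$ on $C$ and $H_kx_C$ on $F$. Then $(S_ky)_F=0$ and $y^TS_ky=\mathcal E_{k+1}(x)$. Put

$$f_i=2y_i(S_ky)_i-(\langle S_k\rangle y^2)_i,\qquad i\in C_k .$$

Row dominance gives $f\ge0$, and column dominance gives $\mathbf 1^Tf\le2\mathcal E_{k+1}(x)$. On $F$ we have $f_F=|S_k|_{FC}\,x_C^2-\langle B_k\rangle y_F^2$. So, by (3.7),

$$|H_k|x_C^2-(H_kx_C)^2\le\langle B_k\rangle^{-1}f_F .$$

Lemma 3 (iii) and (3.9) now yield

$$\sum_{i\in F}\Delta_{ii}\big(|H|x^2-(Hx)^2\big)_i=O(\Lambda^3)\|\Phi_0x\|^2. \tag{3.10}$$

*Sampling.* Let $h_i^T$ be row $i\in F$ of $H$. For $j\in C$ put $w_{ij}=|h_{ij}|$ and $v_{ij}=\operatorname{sign}(h_{ij})e_j$. Add an index $j=0$ with $v_{i0}=0$ and $w_{i0}=1-\sum_{j\in C}w_{ij}$. Terms of weight zero are omitted. Then $\sum_jw_{ij}=1$ and $\sum_jw_{ij}v_{ij}=h_i$. Define

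$$\xi_{ij}=\Big(e_i,\ \Delta_{ii}^{1/2}\,\Phi_0^{-T}(v_{ij}-h_i)\Big)\in R^{2n}.$$

The matrix $\sum w_{ij}\xi_{ij}\xi_{ij}^T$ is block diagonal and has rank at most $|C_k|$. By (3.10), its norm is $O(\Lambda^3)$.

We apply Lemma 2 with accuracy $\eta'=\eta/(2m+2)$. The first $n$ columns in its conclusion show that $\sum_j\tilde w_{ij}\ge1/2$. Let $\tilde H_k$ have the rows

$$\tilde h_i^T=\sum_j\tilde w_{ij}v_{ij}^T\Big/\sum_j\tilde w_{ij}.$$

The last $n$ columns show that $\|\Delta^{1/2}(\tilde H_k-H_k)\Phi_0^{-1}\|\le2\eta'$. Thus $\tilde\Phi=\Delta^{1/2}(I-\tilde H)D_0^{-1/2}$ has the required accuracy. The same construction for $S_0^T$ gives $\tilde\Psi$.

To construct $G$, we keep the diagonal of $\bar B^{-1}$. For $0\le k\le m$ and distinct $i,j\in F_k$, let $\sigma_{ij}$ be the sign of $(B_k^{-1})_{ij}$, and put

$$w_{ij}=|(B_k^{-1})_{ij}|\Delta_{jj},\qquad \xi_{ij}=(\Delta_{ii}/\Delta_{jj})^{1/2}(\sigma_{ij}e_j,\ e_j).$$

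The two halves of $\sum w_{ij}e_i\xi_{ij}^T$ are the off-diagonal part of the $k$-th block of $\bar B^{-1}$ and its absolute value. By Lemma 3 (iii), Lemma 2 applies with $g=O(\Lambda)$. It gives $\|G-\bar B^{-1}\|\le\eta$ and $\|\,|G|\,\|\le2+\eta$.

*Lengths.* Consider one of the three samplings at a level $k$, and let $s\le\Lambda^{O(1)}/\eta^2$ be its parameter in Lemma 2. Taking traces, we get $\sum p_{ij}=O(s\Lambda^3|C_k|)$. Hence the entries with $d(i,j)\le d_k$ contribute $O(s\Lambda^3d_k|C_k|)$ to the expected length.

With $Z=Z_k$, $C=C_{k+1}$ and $S=S_0$, the matrices $B_k^{-1}$, $H_k$ and $\hat H_k$ are submatrices of

$$S_{ZZ}^{-1},\qquad -S_{ZZ}^{-1}S_{ZC},\qquad -S_{CZ}S_{ZZ}^{-1}.$$

Their entries vanish if $d(i,j)=\infty$. By Lemma 4 (ii), their absolute values are at most $\mu^{1-\gamma}$ if $d(i,j)>d_k$. Finite distances are less than $n$, and $\|\xi_{ij}\|\le\mu^{O(1)}$. So these entries contribute at most $s\mu^{O(1)-\gamma}\le s$ to the expected length, for a suitable absolute $\gamma$.

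With positive probability, the sample is accurate and has length at most twice its expectation. We choose such a sample each time and sum over $k$ by Lemma 4 (iii). □

We now turn to the operations which point relaxations can perform. Put $T(K)=I-KA$. This is the error matrix of the step $x\leftarrow x+K(b-Ax)$. Let $\mathcal R_N$ be the *closure* of the set of matrices (2.2) of length at most $N$. Clearly $\mathcal R_N\mathcal R_{N'}\subset\mathcal R_{N+N'}$. Taking the closure will do no harm, since our final estimate is a strict inequality.

**Lemma 6.** *(i) If $K$ has only one nonzero row, or only one nonzero column, then $T(K)\in\mathcal R_{6\ell(K)}$, provided $\ell(K)<\infty$.*

*(ii) For every $K$ of finite length there is a matrix $K^\sharp$ with $T(K^\sharp)\in\mathcal R_{6\ell(K)}$ and*

$$|K^\sharp-K|\le\sum_{k\ge1}|K|\,(|A|\,|K|)^k. \tag{3.11}$$

*Proof.* Let $i\ne j$ and $a_{ij}\ne0$. Starting from a residual $r$, relax $j,i,j$ with factors $\omega_1,\omega_2,\omega_3$. The increments of $x_i$ and $x_j$ are

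$$y=\omega_2(r_i-\omega_1a_{ij}r_j),\qquad\big(\omega_1+\omega_3(1-\omega_1)\big)r_j-\omega_3a_{ji}y .$$

Given $c$ and $c'$, choose

$$\omega_2=-\frac{c}{\omega_1a_{ij}},\qquad \omega_3=\frac{\omega_1-c'-ca_{ji}}{\omega_1-1}.$$

As $\omega_1\to\infty$, the increments tend to $cr_j$ and $c'r_j$. Thus

$$T\big((ce_i+c'e_j)e_j^T\big)\in\mathcal R_3 . \tag{3.12}$$

Next let $i=i_0,i_1,\dots,i_d=j$ be a shortest path, $d\ge1$. For $k<d$ put $v_k=e_{i_k}-a_{ji_k}e_j$, so that $e_j^TAv_k=0$. We claim that

$$T(cv_ke_j^T)\in\mathcal R_{3+6(d-1-k)}\quad\text{for all real }c .$$

For $k=d-1$ this is (3.12). Let $k\le d-2$. Then $a_{i_kj}=0$, and hence

$$(Av_k)_{i_k}=1,\qquad (Av_{k+1})_{i_k}=\sigma,\quad\text{where }\sigma=a_{i_ki_{k+1}}\ne0 .$$

The matrix $X_t=T(tv_ke_{i_k}^T)$ belongs to $\mathcal R_3$: it is a point relaxation if $a_{ji_k}=0$, and otherwise (3.12) applies. For $t\ne1$ its inverse is $X_{t/(t-1)}$. Since $e_j^TAX_t^{-1}=e_j^TA$,

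$$X_t\,T(c'v_{k+1}e_j^T)\,X_t^{-1}=T\big(c'(v_{k+1}-t\sigma v_k)e_j^T\big).$$

Taking $c'=-c/(t\sigma)$ and $t\to\infty$ proves the claim by downward induction. Finally,

$$T_j(ca_{ji})\,T(cv_0e_j^T)=T(ce_ie_j^T).$$

So (i) holds for matrices with one nonzero entry.

For a column or a row we use the identities

$$T(ye_j^T)\,T(ve_j^T)=T\big((v+(1-e_j^TAv)y)e_j^T\big),$$

$$T(e_iv^T)\,T(e_iy^T)=T\big(e_i(v+(1-v^TAe_i)y)^T\big).$$

They allow us to append one entry at a time to $v$. If the scalar multiplying $y$ vanishes, we replace $v$ by $tv$ and let $t\to1$. This proves (i).

For (ii), we multiply the matrices $T(k_{ij}e_ie_j^T)$ in any order and expand the product. □

**Lemma 7.** *Let $Z\subset P$, and let $X_1,X_2$ be $n\times|Z|$ matrices. Suppose that one of them is $E_Z$, that $\|\,|X_1-X_2|\,\|\le1/20$, and that $\ell(X_1X_2^T)<\infty$. For every integer $t\ge1$, the projection*

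$$\Pi(X_1,X_2)=I-X_1(X_2^TAX_1)^{-1}X_2^TA$$

*is within $2^{-t}$ of $\mathcal R_N$, where $N=O(t\,\ell(X_1X_2^T))$.*

*Proof.* Put $C=X_2^TAX_1$. By Lemma 3, $x^TCx\ge0.4\|x\|^2$ and $\|\,|C|\,\|\le3$. Let $\omega=1/100$, and apply $T(\omega X_1e_ie_i^TX_2^T)$ for each $i\in Z$ in turn. By Lemma 6 (i), this pass belongs to $\mathcal R_{6\ell(X_1X_2^T)}$.

The pass fixes each vector in the kernel of $X_2^TA$. In the basis $X_1$ of the complementary subspace, it has the matrix $\prod_i(I-\omega e_ie_i^TC)$. The norm of this product is at most

$$\|I-\omega C\|+\sum_{k\ge2}(3\omega)^k<0.998 .$$

Hence $O(t)$ passes suffice. □

In particular, Lemma 7 applies to $\Pi=\Pi(E_P,E_P)$.

The last lemma carries out a forward and a backward substitution inside $P$. Successive layers of each substitution are stored with rapidly decreasing amplitudes, which makes both triangular matrices close to the identity. The lost amplitude is restored on a set $M$ whose elements hardly interact.

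**Lemma 8.** *Let $\lambda_i\ge0$ be integers which vanish exactly on $Q$, and let $\lambda_i=h$ on a nonempty set $M\subset P$. Assume the following.*

*(a) The $n\times n$ matrices $L$ and $U$ have unit diagonal and finite length. For $i\neq j$, $\ l_{ij}\ne0$ only if $\lambda_i>\lambda_j$, and $u_{ij}\ne0$ only if $\lambda_i<\lambda_j$.*

*(b) The norms of $L$, $U$, $E_M^TL^{-1}$ and $U^{-1}E_M$ are at most $\beta$.*

*(c) With $W=(Y^{-1})_{MM}$ and $W_0=\operatorname{diag}(W)$, we have $\|\,|J_{MM}|\,\|\le\delta$ and $\|W-W_0\|\le\delta$.*

*(d) The integer $q$ is at least $c_0\log_2(2n\beta)$, where $c_0$ is a sufficiently large absolute constant, and $t=2hq$ satisfies $t\delta\le1$.*

*Then there is a matrix $\Theta=W_0^{-2}+O(t\delta+2^{-q/2})$ such that, for $0<\tau\le1$,*

$$\Pi\;T\big(\tau U^{-1}E_M\Theta E_M^TL^{-1}\big)\;\Pi \tag{3.13}$$

*is within $O(2^{-q/2})$ of $\mathcal R_N$, where $N=O\big(t(\ell(L)+\ell(U))\big)$.*

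*Proof.* Since $\Pi E_P=0$ and $E_P^TA\Pi=0$, the matrix $\Pi T(K)\Pi$ depends only on $K_{QQ}$. In (3.13) this block is

$$\tau\,U_{QP}U_{PP}^{-1}E_M\Theta E_M^TL_{PP}^{-1}L_{PQ}. \tag{3.14}$$

Put $\varepsilon=2^{-q}$, $Z=P\setminus M$, and

$$\Gamma=\operatorname{diag}(\varepsilon^{\lambda_i})_{i\in P},\qquad\hat L=\Gamma L_{PP}\Gamma^{-1},\qquad\hat U=\Gamma^{-1}U_{PP}\Gamma .$$

By (a), the matrices $|\hat L-I|$ and $|\hat U-I|$ have norms at most $\varepsilon n\beta$. By (d), each quantity $\varepsilon(2n\beta)^{O(1)}$ which occurs below is at most $\sqrt\varepsilon$. Thus

$$W_1=E_M^T\hat L^{-1}Y^{-1}E_M,\qquad W_2=E_M^TY^{-1}\hat U^{-1}E_M$$

are both $W+O(\sqrt\varepsilon)$. By Lemma 3 (ii), the matrices $W_0,W_1,W_2$ and their inverses are $O(1)$.

We first apply $\Pi$, and call the resulting error $x$, so that $(Ax)_P=0$. After each step $k=1,\dots,4$ below, the error has the form $x+z^k$ with $z^k$ supported on $P$. Then $(A(x+z^k))_P=Yz^k$.

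*Step 1.* Apply $T((-\Gamma L_{PQ})^\sharp)$. By (3.11),

$$z^1=\Gamma L'(Ax)_Q,\qquad L'=L_{PQ}+O(\varepsilon n^2\beta^2).$$

Put $f=E_M^TL_{PP}^{-1}L'(Ax)_Q$. Then $E_M^T\hat L^{-1}z^1=\varepsilon^hf$.

*Step 2.* Apply $\Pi(\hat LE_Z,E_Z)$. It leaves $E_M^T\hat L^{-1}z$ unchanged and makes $(Yz)_Z$ vanish. Hence

$$z^2=Y^{-1}E_My,\qquad y=\varepsilon^hW_1^{-1}f .$$

*Step 3.* Make $t$ sweeps through $M$, in increasing order and with all factors equal to $-1$. Let $J'$ be the strictly lower triangular part of $J_{MM}$. One sweep multiplies $(Yz)_M$ by

$$C=I+(I-J_{MM})(I+J')^{-1}=2I+O(\delta).$$

Only $z_M$ changes, so

$$z^3_M=\big(W+A_{MM}^{-1}(C^t-I)\big)y .$$

*Step 4.* Apply $\Pi(E_Z,\hat U^TE_Z)$. It leaves $z_M$ unchanged and makes $(\hat UYz)_Z$ vanish. Hence $Yz^4=\hat U^{-1}E_MW_2^{-1}z^3_M$. Since $\varepsilon^{2h}=2^{-t}$, this reads

$$\Gamma Yz^4=U_{PP}^{-1}E_M\Theta f,\qquad \Theta=2^{-t}\,W_2^{-1}\big(W+A_{MM}^{-1}(C^t-I)\big)W_1^{-1}.$$

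We have $2^{-t}C^t=I+O(t\delta)$, so (c) shows that $\Theta$ has the stated form.

*Step 5.* Apply $T((\tau U_{QP}\Gamma)^\sharp)$. By (3.11), this subtracts $\tau U'\Gamma Yz^4$ from the error on $Q$, where $U'=U_{QP}+O(\varepsilon n^2\beta^2)$. Then apply $\Pi$, which removes $z^4$.

The product of all these operations is $\Pi T(K)\Pi$, where $K_{QQ}$ is (3.14) with $U'$ and $L'$ in place of $U_{QP}$ and $L_{PQ}$. By (b) and (d), it differs from (3.13) by $O(\sqrt\varepsilon)$.

The matrix of Step 3 has norm $O(2^t)$, and each of the six other operations has norm $O(1)$. We replace the four projections by approximations of accuracy $2^{-2t}$ from Lemma 7. This changes the product by $O(2^{-t})$. Lemmas 6 and 7 give the stated bound on $N$. □

## 4. Convergence results

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $A\in R^{n,n}$ be an H-matrix, and let $u$ and $\nu$ satisfy (3.1). Then there is a cycle of*

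$$N\le n\Big\lceil\log_2\frac{4n}{1-\nu}\Big\rceil^{c}$$

*point relaxations with real factors whose iteration matrix (2.2) satisfies $\|\mathcal T\|_u<1/2$.*

*In particular, every real H-matrix has a cycle with*

$$N\le n\Big\lceil\log_2\frac{8n}{1-\rho(|J|)}\Big\rceil^c\qquad\text{and}\qquad\rho(\mathcal T)<1/2 .$$

*Proof.* The second statement follows from the first with $\nu=(1+\rho(|J|))/2$ and $u=(\nu I-|J|)^{-1}\mathbf 1$.

For the first, we use the scaling (3.3) and the factorization of Lemma 5. Put $\|x\|_\Phi=\|\Phi x\|$. For matrices, this norm and the spectral norm differ by a factor of at most $\mu^{O(1)}$. Let $\kappa=O(\Lambda^2)$, $\kappa\ge1$, be a bound for $\|\Pi\|_\Phi$. We set

$$\eta=\frac1{c_1\kappa},\qquad q=c_2\Lambda,\qquad\delta=\frac{\eta}{2(2m+1)q}.$$

Here $c_1$, and after it $c_2$, are sufficiently large absolute integers. Until $c_2$ is fixed at the end of the proof, no implied constant depends on it. We may assume that $2^{-q/2}\le\eta$.

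Take $\tilde\Phi,\tilde\Psi,G$ from Lemma 5 (ii), and put $K(X)=\tilde\Phi^{-1}X\tilde\Psi^{-1}$. Since

$$\Phi K(X)A\Phi^{-1}=(\tilde\Phi\Phi^{-1})^{-1}\,X\,(\Psi^{-1}\tilde\Psi)^{-1}\bar B,$$

we have

$$\|K(X)A\|_\Phi\le8\|X\|,\qquad \|I-K(X)A\|_\Phi=O\big(\eta+\|X-\bar B^{-1}\|\big). \tag{4.1}$$

*Division into pieces.* Take the off-diagonal part of $|Y|+|Y^{-1}|+|G_{PP}|$ and add its transpose. The result has norm at most $12$. Apply Lemma 1 to it with $\lceil12/\delta\rceil$ sets, and intersect these sets with $F_1,\dots,F_m$. This partitions $P$ into nonempty sets $M$, each contained in one $F_k$. Every $M$ satisfies condition (c) of Lemma 8, and the off-diagonal part of $G_{MM}$ has norm at most $\delta$.

Let $G'$ be obtained from $G_{PP}$ by deleting these off-diagonal parts. Then $\|G'-G_{PP}\|\le\delta$ and $\|G'\|\le3$. We call $Q$ and the sets $M$ the *pieces*, and denote their number by $s$. Put

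$$\sigma=32\kappa s,\qquad\tau=\eta/\sigma^2 .$$

Both $s$ and $1/\tau$ are at most $q^{O(1)}$.

For each piece $F$ we shall find a matrix $X_F$ such that

$$T_F=\Pi\,T(\tau K(X_F))\,\Pi\ \text{ is within }O(2^{-q/2})\text{ of }\mathcal R_{N_0},\qquad N_0\le nq^{O(1)}. \tag{4.2}$$

*The piece $Q$.* If $X$ is supported on $Q\times Q$, then $K(X)=X$. Define $X_Q$ by $\tau X_Q=(\tau G_{QQ})^\sharp$. By (3.11), it is supported on $Q\times Q$ and equals $G_{QQ}+O(\tau)$. Lemmas 6 and 7 give (4.2).

*A piece $M\subset F_k$.* Let $W_0$ be as in Lemma 8. Let $\Xi$ be the matrix on $F_k\times F_k$ whose rows in $M$ are those of $W_0^2G'_{MF_k}$, and whose other rows are those of the identity. The block $\Xi_{MM}$ is diagonal, with entries in $[1/8,8]$. Hence $\Xi^{\pm1}=O(1)$, and $\Xi^{-1}$ has the same nonzero pattern as $\Xi$.

Let $\Psi'$ be obtained from $\tilde\Psi$ by multiplying its $k$-th diagonal block on the right by $\Xi^{-1}$. Forward substitution shows that

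$$E_M^T\Psi'^{-1}=W_0^2E_M^TG'\tilde\Psi^{-1}. \tag{4.3}$$

Now put

$$L=\operatorname{diag}(\Psi')^{-1}\Psi',\qquad U=\tilde\Phi\operatorname{diag}(\tilde\Phi)^{-1}.$$

Let $\lambda_i=2j$ on $F_j\setminus M$ and $\lambda_i=2k+1$ on $M$. The hypotheses of Lemma 8 hold with $\beta=\mu^{O(1)}$ and $t\delta\le\eta$. Moreover,

$$\ell(L)+\ell(U)\le\ell(\tilde\Psi)+\ell(G)+\ell(\tilde\Phi)\le n\Lambda^{O(1)}.$$

With the matrix $\Theta$ given by that lemma, define

$$X_M=E_M\,\Theta W_0^2\,E_M^TG'.$$

The diagonal scalings in $L$ and $U$ are the identity on $Q$. So, by (4.3), the matrices $K(X_M)$ and $U^{-1}E_M\Theta E_M^TL^{-1}$ have the same block on $Q\times Q$. Lemma 8 therefore gives (4.2).

*One pass through the pieces.* For each $M$ we have $\Theta W_0^2=I+O(\eta)$. The sets $M$ are disjoint, so $\sum_MX_M$ is $G'$ multiplied by a block diagonal matrix of the form $I+O(\eta)$. Consequently

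$$X:=\sum_FX_F=\bar B^{-1}+O(\eta),\qquad\|X_F\|\le4 .$$

The constant here and those in (4.1) do not depend on $c_1$. For large $c_1$ we obtain

$$\|\Pi(I-K(X)A)\|_\Phi\le\tfrac14,\qquad\sum_F\|\Pi K(X_F)A\|_\Phi\le\sigma .$$

The range of $\Pi$ is invariant under each $T_F$, which acts on it as $I-\tau\Pi K(X_F)A$. On this range, the product of all the $T_F$ in a fixed order therefore acts as

$$(1-\tau)I+\tau\Pi(I-K(X)A)+R,$$

where

$$\|R\|_\Phi\le e^{\tau\sigma}-1-\tau\sigma\le\tau^2\sigma^2\le\tau/4 .$$

So one pass multiplies the norm $\|x\|_\Phi$ of any vector in this range by at most $1-\tau/2$.

*The cycle.* Repeat the pass $\lceil q/\tau\rceil$ times. The result is a product of $p\le q^{O(1)}$ matrices $T_F$, with $\Phi$-norm at most $\kappa e^{-q/2}$.

Every product of consecutive factors consists of complete passes and at most two incomplete ones. Hence its $\Phi$-norm is at most $\kappa e^{2\tau\sigma}\le9\kappa$.

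Replace each factor by its approximation from (4.2), which differs from it by at most $\zeta=\mu^{O(1)}2^{-q/2}$ in the $\Phi$-norm. Expanding in these differences, we see that the product changes by at most

$$9\kappa\big((1+9\kappa\zeta)^p-1\big).$$

For large $c_2$ we have $9\kappa\zeta p\le1$. We thus obtain an element of $\mathcal R_{pN_0}$ whose norm $\|\cdot\|_u$, in the original scaling, is at most

$$\mu^{O(1)}q^{O(1)}2^{-q/2}.$$

Since $\mu=2^\Lambda$ and $q=c_2\Lambda$, an absolute choice of $c_2$ makes this less than $1/2$. By the definition of $\mathcal R_{pN_0}$, some actual cycle of length at most $pN_0$ satisfies the same strict inequality. Finally, $pN_0\le nq^{O(1)}\le n\Lambda^c$, because $\Lambda\ge2$. □

Our second theorem shows that factors outside the usual intervals cannot be avoided in Theorem 1.

**Theorem 2.** *Let $n$ be even and $0<\rho<1$. Let $A$ be the direct sum of $n/2$ copies of $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$, so that (3.1) holds with $u=\mathbf 1$ and $\nu=\rho=\rho(|J|)$. Suppose that a cycle of length $N$ satisfies $\|\mathcal T\|_\infty\le1/2$.*

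*(i) If all its factors lie in $[0,2]$, then $N\ge n/(6\sqrt{1-\rho})$.*

*(ii) If all its factors lie in $[0,2/(1+\rho)]$, then $N\ge n\rho/(4(1-\rho))$.*

*Proof.* Start from the error $\mathbf 1$. Each component must move by at least $1/2$. Let $y$ be the error in one block $B$. Its energy $y^TBy$ is initially $2(1-\rho)$. A relaxation moves $y_i$ by $\delta=\omega|(By)_i|$, and lowers the energy by $\omega(2-\omega)(By)_i^2\ge0$.

Since $(By)_i^2\le y^TBy$, we always have $\delta\le2\sqrt{2(1-\rho)}$. This gives (i).

In case (ii), each relaxation lowers the energy by at least $\rho\delta^2$. The moves in one block thus satisfy $\sum\delta\ge1$ and $\sum\delta^2\le2(1-\rho)/\rho$. By the Cauchy-Schwarz inequality, there are at least $\rho/(2(1-\rho))$ of them. □
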